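\documentclass{tlp}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\gap}{\mathit{gap}}

\title[Left termination over ordered subdomains of CLP($\N$)]{Left termination is decidable for an ordered subdomain of CLP($\N$) if and only if it has no amplifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the constraint domains generated by order, constants and finitely many linear constraints over the natural numbers. We show that termination under the Prolog selection rule is decidable over such a domain if and only if the domain cannot express $y\leq G(x)$ for any nondecreasing $G:\N\to\N$ with $G(t)>t$ for all $t$. This criterion is itself decidable. It also characterises decidability of query success and, for domains containing $x\geq y+z$, of termination under all selection rules. For binary programs, we exhibit a domain that fails the criterion and still has decidable query success.
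\end{abstract}
\begin{keywords}
constraint logic programming -- termination -- decidability -- dichotomy
\end{keywords}

\section{Introduction}

Termination of constraint logic programs is decidable over some constraint domains and undecidable over others. Mesnard and Serebrenik \cite{MS} start from this contrast. For linear constraints they then isolate a decidable class of terminating \emph{programs}, those that are recurrent with respect to an affine level mapping.

In this paper we ask instead which \emph{domains} are decidable. We work over $\N$, the domain into which termination analysers abstract Prolog terms \cite{SVG}. Order constraints alone give a decidable problem, while $y=x+1$ gives counter machines. In between lie infinitely many domains, generated for instance by $x\geq y+z+1$, by $x+z\geq 2y$, by $y\leq 2x$, or by systems that mix inequations and congruences.

We classify all \emph{ordered subdomains} of CLP($\N$), that is, all domains generated by order, constants and finitely many existentially quantified linear systems. Exactly one of the following holds, and one can decide which.
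\begin{itemize}
\item The natural numbers can be pulled exponentially far apart without violating any constraint. Then query success, left termination (termination under the Prolog selection rule) and termination under all selection rules are decidable.
\item The domain has an \emph{amplifier}: it expresses $y\leq G(x)$ for a nondecreasing $G$ with $G(t)>t$. Then a program with an affine level mapping defines the exact successor relation, success is $\Sigma^0_1$-complete, and left termination is $\Pi^0_2$-complete.
\end{itemize}
In the second case, termination under all selection rules is also undecidable if $G(t)-t$ is bounded, or if the domain expresses some $y\geq\alpha x+\gamma$ with $\alpha>1$. For the other domains with an amplifier we leave this notion of termination open. They behave differently: we prove that success is decidable for \emph{binary} programs with order, constants and constraints such as $y\leq 2x$.

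Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:main} proves the classification. Section~\ref{s:binary} is devoted to binary programs. Earlier work is discussed in Section~\ref{s:related}.

\section{Preliminaries}\label{s:prelim}

A \emph{linear constraint} is an existentially quantified conjunction of linear equations and inequations with rational coefficients, interpreted over $\N$. We identify it with its set of solutions. Let $\Gamma$ be a finite set of linear constraints. The constraints of the \emph{ordered subdomain} $\N_\Gamma$ are obtained from the members of $\Gamma$ and from
\[x=y,\qquad x\geq y,\qquad x>y,\qquad x=k\quad(k\in\N)\]
by substituting variables for variables, by conjunction and by existential quantification. In particular, $x\leq k$ and $x\geq y+k$ are available for $k\in\N$. A relation is \emph{expressible} if it is a finite union of constraints of $\N_\Gamma$.

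Expressible relations are definable in Presburger arithmetic. We use that this theory is decidable and has effective quantifier elimination once congruences are allowed. We also use that every nondecreasing Presburger-definable $G:\N\to\N$ satisfies
\begin{equation}\label{e:periodic}
G(t+p)=G(t)+q\quad\text{for all }t\geq t_0,
\end{equation}
for some $t_0$, $q$ and $p\geq1$.

A program $P$ is a finite set of rules $A\leftarrow c,B_1,\ldots,B_n$. It is \emph{binary} if always $n\leq1$. A rule containing an expressible relation abbreviates several rules. Ground instances, derivations and level mappings are as in \cite{MS}, and $M_P$ denotes the least model of $P$. The \emph{success problem} asks whether a given ground atom is in $M_P$. The program is \emph{terminating} if all derivations from ground states are finite, whatever the selection rule. It is \emph{left terminating} if this holds for the leftmost selection rule. It is \emph{alm-recurrent} if some affine level mapping is non-negative on the ground instances of its rules and drops by at least $1$ from head to each body atom.

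We say that $A$ \emph{calls} $B_i$ if $A\leftarrow B_1,\ldots,B_n$ is a ground instance of a rule. It is a \emph{left call} if moreover $B_1,\ldots,B_{i-1}\in M_P$. A \emph{(left) chain} is a sequence of consecutive (left) calls. The next lemma is the CLP form of the characterisations in \cite{Bezem,AP}.

\begin{lemma}\label{l:chains}
$P$ is (left) terminating if and only if, for every ground atom $A$, the (left) chains starting at $A$ have bounded length.
\end{lemma}
\begin{proof}
It suffices to consider states with one atom $A$. The (leftmost) derivations from $A$ form a finitely branching tree. By K\"onig's lemma, they are all finite if and only if their lengths are bounded. A (left) chain of length $n$ yields a (leftmost) derivation of length at least $n$. Conversely, a long derivation builds a deep partial proof tree. A solution of its constraint turns the branch to the deepest resolved atom into a chain. Under the leftmost rule the atoms to the left of this branch have been proved, so it is a left chain.
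\end{proof}

\section{Amplifiers and stretchable domains}\label{s:main}

\begin{definition}
A \emph{bounding function} of $\N_\Gamma$ is a nondecreasing $G:\N\to\N$ such that $G(t)\geq t$ for all $t$ and $y\leq G(x)$ is expressible. It is an \emph{amplifier} if $G(t)>t$ for all $t$.
\end{definition}

Bounding functions are closed under maximum and composition. If $G(t)>t$ for all $t\geq T$, then $\max(G,T)$ is an amplifier. Hence, by (\ref{e:periodic}), in a domain without amplifier $G(t)-t$ is bounded for every bounding function $G$.

\begin{definition}
Let $m\geq1$, let $\sigma$ be a non-empty set of residues modulo $m$, let $T\in\N$, and let $K\geq4(T+1)$ be an integer. The \emph{cuts} $t_1<t_2<\cdots$ are the numbers $t\geq T$ whose residue is in $\sigma$. Put $S_0=0$ and $S_n=K^n-\lfloor t_n/m\rfloor$ for $n\geq1$. The \emph{stretching} with these parameters is the map
\[\varphi(a)=a\ \text{ for }a\leq t_1,\qquad\varphi(a)=a+mS_n\ \text{ for }t_n<a\leq t_{n+1}.\]
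The domain $\N_\Gamma$ is \emph{stretchable} if there are $m$ and $\sigma$ such that, for all sufficiently large $T$ and all $K$ sufficiently large with respect to $T$, the map $\varphi$ applied componentwise sends every $R\in\Gamma$ into itself.
\end{definition}

Since $t_n\leq T+nm$, we have
\begin{equation}\label{e:shift}
K^n/2\leq S_n-S_{n'}\leq K^n\quad\text{for }0\leq n'<n.
\end{equation}
So $\varphi$ is strictly increasing. If it preserves the members of $\Gamma$, it preserves every expressible relation whose atoms $x=k$ have $k\leq T$.

\begin{example}
Let $R_1(y,z)$ say that $y$ is even and $z=y+1$. Let $R_2(x,y,z)$ be $x+z\geq2y$. The domain generated by $R_1$ is stretchable, with $m=2$ and $\sigma=\{1\}$. So is the domain generated by $R_2$, with $m=1$. Together they have the amplifier $G(t)=t+1$, because $y\leq x+1$ is equivalent to
\[\exists u,v\,\bigl(R_1(u,v)\wedge[(u\leq x\wedge y\leq v)\vee(R_2(x,u,v)\wedge y\leq u)]\bigr).\]
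Thus the members of $\Gamma$ cannot be examined one at a time.
\end{example}

\begin{theorem}\label{t:structure}
An ordered subdomain is stretchable if and only if it has no amplifier. Given $\Gamma$, one can decide whether this is the case and, if so, compute suitable $m$, $\sigma$ and thresholds for $T$ and $K$.
\end{theorem}
\begin{proof}
Suppose that the domain is stretchable and that $G$ is an amplifier. Fix a large $T$. Applying $\varphi$ to $t_1+1\leq G(t_1)$ gives $t_1+1+mS_1\leq G(t_1)$ for all large $K$, which is absurd. We turn to the converse.

\emph{Recession cones.} Using slack variables, write $R\in\Gamma$ as a projection of a set $\{w\in\N^k\mid Aw=b\}$. Let $H_R$ be the same projection of $\{w\in\N^k\mid Aw=0\}$, and let $C_R$ be the rational cone spanned by $H_R$. Then $R+H_R\subseteq R$. By Dickson's lemma, every infinite sequence in $R$ has two terms such that the later minus the earlier is in $H_R$. The integer points of $C_R$ form a monoid with a computable finite basis \cite{Schrijver}, and each basis element has a positive multiple in $H_R$. So we can compute $m\geq1$ such that, for all $R\in\Gamma$,
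\begin{equation}\label{e:move}
\tilde a+m\tilde r\in R\quad\text{whenever $\tilde a\in R$ and $\tilde r$ is an integer point of $C_R$.}
\end{equation}

\emph{Gaps.} The \emph{shape} of a tuple $\tilde a$ is the set of equalities and strict inequalities between its positions. Let $a_1<\cdots<a_l$ be its distinct entries, and put $a_0=0$. \emph{Gap} $i$ is the interval $[a_{i-1},a_i)$. Call a vector $\tilde r$ \emph{compatible} with the shape if it has equal entries wherever $\tilde a$ has. For such a vector, let $r_i$ be its entry at the positions of $a_i$, let $r_0=0$, and put $\delta_i=r_i-r_{i-1}$. Adding $\tilde r$ widens gap $i$ by $\delta_i$.

Fix $R$ and a shape, and let $J$ be a set of gaps. Gap $i$ is \emph{free over} $J$ if some compatible $\tilde r\in C_R$ has $\delta_i>0$, has $\delta_j=0$ for all $j<i$, and has $\delta_j=0$ for all $j\in J$ with $j>i$. Only the part of $J$ above $i$ matters. We need two observations.

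(A) \emph{Suppose that every gap outside $J$ is free over $J$. There is a computable $K_0$ such that $C_R$ contains every compatible rational vector whose $\delta_j$ vanish on $J$, are positive outside $J$, and grow by a factor at least $K_0$ from each gap outside $J$ to the next.}

Indeed, normalise the witness for each gap $i\notin J$ to have $\delta_i=1$. In the coordinates $\delta_j$, $j\notin J$, these witnesses form a triangular basis. For large $K_0$, induction on $i$ shows that the coefficient of the $i$-th witness in the given vector lies between $\delta_i/2$ and $2\delta_i$. All coefficients are therefore positive.

(B) \emph{Suppose that there is no amplifier and that gap $i$ is not free over $J$. Let a bounding function $G_j$ be given for each $j\in J$ with $j>i$. Let $X$ be the set of tuples of $R$ of the given shape that satisfy $a_j\leq G_j(a_{j-1})$ for these $j$. Then some bounding function $G_i$ satisfies $a_i\leq G_i(a_{i-1})$ on $X$.}

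Put $G_i(t)=\sup(\{t\}\cup\{a_i\mid\tilde a\in X,\ a_{i-1}\leq t\})$. Since $X$ is expressible, so is $y\leq G_i(x)$. It remains to see that $G_i(t)$ is finite. The gaps $j\in J$ above $i$ have bounded width on $X$. So if $G_i(t)$ were infinite, $X$ would contain an infinite sequence in which these widths and $a_1,\ldots,a_{i-1}$ are constant while $a_i$ increases strictly. The difference of two of its terms would lie in $H_R$ and show that gap $i$ is free over $J$.

\emph{A sufficient condition.} For given $\sigma$ and $T$ consider the statement
\begin{quote}
$(*_T)$ for all $R\in\Gamma$ and $\tilde a\in R$, each gap of $\tilde a$ that contains a cut is free over the set of gaps that contain none.
\end{quote}
The stretching leaves the width of a gap without cuts unchanged. By (\ref{e:shift}), it widens the other gaps by positive multiples of $m$ that grow by a factor at least $K/2$ from one to the next. By (A) and (\ref{e:move}), $(*_T)$ therefore implies that $\varphi$ preserves $\Gamma$ for all $K$ above a computable threshold.

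\emph{The condition holds when there is no amplifier.} Call a residue modulo $m$ \emph{closed} if some bounding function satisfies $G(t)>t$ for all large $t$ in that residue class. Let $\sigma$ be the set of the other residues. Take the maximum of the identity and of one such function for each closed residue. It does not exceed $t$ for all large $t$, so $\sigma\neq\emptyset$. Let $H$ be its $m$-th iterate. Then
\begin{equation}\label{e:rigid}
b\leq H(a)\quad\text{if $a$ is large and no number in $[a,b)$ has its residue in $\sigma$.}
\end{equation}

Suppose that $(*_T)$ fails for arbitrarily large $T$. For each such $T$ choose an offending tuple $\tilde a\in R$, its highest offending gap $i$, and a cut $t$ in that gap. Let $J$ be the set of gaps above $i$ that contain no cut. Passing to a subsequence, we may assume that $R$, the shape, $i$ and $J$ are always the same, and that (\ref{e:rigid}) applies to all $a\geq T$. The gaps in $J$ lie above $T$, so they satisfy $a_j\leq H(a_{j-1})$.

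Let $h\leq i$ be least such that each gap $j$ with $h\leq j\leq i$ is not free over $J\cup\{j+1,\ldots,i\}$. Use $H$ for the gaps in $J$ and apply (B) successively to $j=i,i-1,\ldots,h$. This gives bounding functions $G_i,\ldots,G_h$ with $a_j\leq G_j(a_{j-1})$ for all our tuples. If $h=1$, then $a_i$ is bounded, which contradicts $a_i>t\geq T$.

Hence $h>1$, and gap $h-1$ is free over $J\cup\{h,\ldots,i\}$. By the choice of $i$, the gaps above $i$ outside $J$ are free over $J$. So (A) provides a compatible integer vector $\tilde r\in C_R$ such that $\delta_{h-1}=1$, that $\delta_j>0$ for the gaps above $i$ outside $J$, and that $\delta_j=0$ for all other gaps.

Fix one of our tuples $\tilde a$ and its cut $t$. For every $n\in\N$, the tuple $\tilde a+nm\tilde r$ is in $R$ and has the same shape. Its gaps in $J$ are those of $\tilde a$, translated upwards by multiples of $m$. By (\ref{e:rigid}), it belongs to the set $X$ from which $G_i$ was obtained. Its gap $i$ is that of $\tilde a$ translated by exactly $nm$. Therefore
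\[G_i(t+nm)\geq G_i(a_{i-1}+nm)\geq a_i+nm>t+nm\quad\text{for all }n.\]
So the residue of $t$ is closed, although $t$ is a cut. This contradiction shows that $(*_T)$ holds for all large $T$, and the domain is stretchable.

\emph{Effectiveness.} We have shown that there is no amplifier if and only if, for some non-empty $\sigma$, $(*_T)$ holds for all large $T$. Freeness involves finitely many linear programming questions. Once they are answered, $(*_T)$ is a Presburger formula in $T$ for each of the finitely many $\sigma$.
\end{proof}

\begin{theorem}\label{t:dec}
Success, termination and left termination are decidable over stretchable ordered subdomains, uniformly in $\Gamma$.
\end{theorem}
\begin{proof}
Choose a stretching $\varphi$ that preserves $\Gamma$, with $T$ above all constants of the program $P$ and of the query. Put $w(0)=0$ and $w(n)=mK^n$ for $n\geq1$. The image of $\varphi$ is contained in
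\[D=\{w(n)+o\mid n\in\N,\ 0\leq o\leq T+2m\}.\]
For large $K$, an element of $D$ determines its \emph{index} $n$ and its \emph{offset} $o$.

Let $P_D$ consist of those ground instances of $P$ whose arguments lie in $D$. The map $\varphi$ sends ground instances of $P$ into $P_D$. It therefore sends proof trees, chains and left chains of $P$ to those of $P_D$, and it fixes the query. Conversely, proof trees, chains and left chains of $P_D$ are also those of $P$. By Lemma~\ref{l:chains}, it suffices to solve the three problems for $P_D$.

Eliminate the quantifiers from the constraints of $P$. Take $K$ to be a large multiple of all the moduli that appear. On $D$, congruences then depend only on offsets. In a linear form, group the terms $w(n)$ by index. The sign of the form is that of the total coefficient of the highest positive index whose total coefficient is not zero. If there is no such index, the offsets determine the sign.

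So on $D$ the truth of a constraint of $P$ depends, computably, only on the offsets and on the relative order of the indices and $0$. Move the offsets into the predicate symbols and keep the indices as arguments. Treat $0$ as one more argument, passed unchanged and required to be at most all the others. Up to translation, $P_D$ has become a finite program over $\mathbb Z$ with order constraints only.

The least model of such a program is a computable finite union of conjunctions of constraints $x\geq y+k$ with $k\in\N$ \cite{Revesz}. (These conjunctions are closed under projection, and bottom-up evaluation stops by Dickson's lemma.) Thus success is decidable, and both the call relation and the left call relation are computable finite unions of such conjunctions.

For $k\geq1$, write $x\geq y+k$ as $k$ strict inequations, and store the intermediate variables in extra, otherwise unused, arguments of the callee. We obtain a finite control-flow graph whose arcs carry conjunctions of constraints $>$ and $\geq$ between integer source and target variables. For such systems it is decidable whether the runs from each state have bounded length \cite{BV}.
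\end{proof}

An amplifier gives only a loose upper bound. Recursion lets us subtract exactly the excess, using the successor relation on smaller numbers to count it.

\begin{theorem}\label{t:undec}
If $\N_\Gamma$ has an amplifier, then an alm-recurrent program over $\N_\Gamma$ defines the relation $y=x+1$. Moreover, success is $\Sigma^0_1$-complete and left termination is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
Let $G$ be an amplifier, with $t_0,p,q$ as in (\ref{e:periodic}). Then $q\geq p$. The excess $e(t)=G(t)-t-1$ is non-negative, and $e(t+p)=e(t)+q-p$ for $t\geq t_0$. Consider the program
\[\begin{array}{lll}
\suc(x,y)&\leftarrow&x<y,\ z\leq G(x),\ \gap(x,y,z).\\
\gap(x,y,z)&\leftarrow&x=t,\ z\geq y+e(t).\qquad(0\leq t<t_0+p)\\
\gap(x,y,z)&\leftarrow&t_0\leq x_0<\cdots<x_p=x,\ z\geq z'+q-p,\\
&&\suc(x_0,x_1),\ldots,\suc(x_{p-1},x_p),\ \gap(x_0,y,z').
\end{array}\]
Interpret $\suc(x,y)$ as $y=x+1$ and $\gap(x,y,z)$ as $z\geq y+e(x)$. This is a model: in the first rule, $y+e(x)\leq z\leq G(x)$ gives $y\leq x+1$. By induction on $x$, treating $\gap$ before $\suc$, all atoms of this model are derivable. So it is the least model. The program is alm-recurrent with $|\suc(x,y)|=2x+1$ and $|\gap(x,y,z)|=2x$.

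Counter machines can now be simulated, so success is $\Sigma^0_1$-complete. For left termination, take a deterministic counter machine and introduce a predicate $s(\tilde x,f)$ for each of its states. It has the fact $s(\tilde x,f)\leftarrow f=0$ and one rule for each transition from $s$ to a state $s'$. The constraint of this rule contains $f'<f$ and the zero test, if any. Its body is $\suc(f',f)$, then a call to $\suc$ for the counter update, if any, then $s'(\tilde x',f')$. For a decrement, the constraint also contains $x_i'<x_i$.

Then $s(\tilde x,f)$ succeeds if and only if the machine can make $f$ steps from that configuration. Left chains from this atom have bounded length, since they make at most $f$ machine steps and call $\suc$ only with a bounded first argument. With $s_0$ the initial state, add the rule
\[\mathit{run}(n,f)\leftarrow s_0(n,0,\ldots,0,f),\ \suc(f,f'),\ \mathit{run}(n,f').\]
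The program is left terminating if and only if the machine halts on every input $n$, which is $\Pi^0_2$-hard. Membership in $\Pi^0_2$ holds because finiteness of the leftmost derivation tree of a given atom is semi-decidable.
\end{proof}

Combining the three theorems gives the classification.

\begin{theorem}\label{t:main}
For an ordered subdomain $\N_\Gamma$ the following conditions are equivalent, and they are decidable from $\Gamma$:
\begin{enumerate}
\item left termination is decidable over $\N_\Gamma$;
\item success is decidable over $\N_\Gamma$;
\item $\N_\Gamma$ has no amplifier;
\item $\N_\Gamma$ is stretchable.
\end{enumerate}
\end{theorem}

When $\Gamma$ consists of single inequations, the criterion can be read off the coefficients.

\begin{corollary}\label{c:ineq}
Let $\Gamma$ consist of inequations $\sum_{i=1}^k a_ix_i\geq\sum_{j=1}^l b_jy_j+c$ in distinct variables, with positive integers $a_i,b_j$ and an integer $c$. Left termination is decidable over $\N_\Gamma$ if and only if every member with $k,l\geq1$ satisfies
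\[\textstyle\sum_i a_i<\min_j b_j,\qquad\text{or}\qquad\sum_i a_i=\min_j b_j\ \text{ and }\ c>-\min_i a_i.\]
\end{corollary}
\begin{proof}
Write $A=\sum_i a_i$, $a=\min_i a_i$ and $b=\min_j b_j$. Suppose that a member violates the condition. Keep a variable $y$ with coefficient $b$ and set the other $y_j$ to $0$. If $A>b$, identify all the $x_i$ to obtain $Ax\geq by+c$. If $A=b$ and $c\leq-a$, keep a variable $x$ with coefficient $a$ and identify the other $x_i$ with $y$, to obtain $ax\geq ay+c$. Both constraints yield amplifiers.

Conversely, stretch with $m=1$ and large $T$ and $K$. Members with $k=0$ are finite relations, and members with $l=0$ are upward closed, so both are preserved. Consider a solution of another member, and let $y$ be the largest $y_j$. If $y\leq T$, stretching only raises the left side. If $y>T$ and some $x_i>y$, then $\varphi(x_i)$ dominates the right side. In the remaining case, the condition forces $A=b$, all $x_i=y$, coefficient $b$ for $y$, and value $0$ for the other $y_j$. Such a solution is preserved too.
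\end{proof}

\begin{example}
The constraints $x\geq y+z+1$, $x+z\geq2y$ and $x\geq3y-5$ can be used together without losing decidability. The single constraint $y\leq2x$ already makes left termination undecidable.
\end{example}

\section{Binary programs}\label{s:binary}

Termination under all selection rules depends only on the call relation, which is that of a binary program. The program for $\suc$ is of no use here, since a chain need not wait for its answers. We replace recursion by a sequence of stages, each of which prepares exact tests for the next.

\begin{theorem}\label{t:binary}
Let $\N_\Gamma$ have an amplifier $G$. Suppose that $G(t)-t$ is bounded, or that $y\geq\alpha x+\gamma$ is expressible for some rationals $\alpha>1$ and $\gamma$. Then success and termination are undecidable for binary programs over $\N_\Gamma$.
\end{theorem}
\begin{proof}
\emph{Thresholds.} We first find an iterate $H$ of $G$, a number $s$, a nondecreasing $F$ with $y\geq F(x)$ expressible, and a function $\nu$, such that $L_N=F^{\nu(N)}(s)$ satisfies
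\begin{equation}\label{e:threshold}
H^{N-1}(s)<L_N\leq H^N(s)\quad\text{for all }N\geq1.
\end{equation}
We also require that $\nu(N)$ be computable by a counter machine whose counters stay $O(N)$.

If $G(t)-t$ is bounded, take $H=G$, $s=0$, $F(t)=t+1$ and $\nu(N)=G^N(0)$.

Otherwise $G(t)=\lambda t+O(1)$ for a rational $\lambda>1$. Put $F(t)=\max(0,\lceil\alpha t+\gamma\rceil)$. For a large fixed $s$ we have $G^n(s)=\Theta(\lambda^n)$ and $F^n(s)=\Theta(\alpha^n)$. Given $n\geq1$, start with $z=n+1$ and repeat the following $n$ times: replace $z$ by $\lceil\lambda z\rceil$, then replace $z$ by $\lfloor z/\alpha\rfloor$ as long as $z\geq\alpha(n+1)$. Let $\mu(n)$ be the total number of divisions.

Throughout this computation, $n+1\leq z=O(n)$. There are $O(n)$ operations, each with relative rounding error at most $1/(n+1)$. Hence $\alpha^{\mu(n)}=\Theta(\lambda^n)$. So there is a constant $C$ such that both $G^n(s)$ and $F^{\mu(n)}(s)$ lie between $\lambda^n/C$ and $C\lambda^n$. Choose $k$ with $\lambda^k>C^2$. Then $H=G^{2k}$ and $\nu(N)=\mu(2kN-k)$ satisfy (\ref{e:threshold}).

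\emph{Bounded counters.} During stage $N$, the program has two arguments $U$ and $L$, and two arguments $a_c$ and $g_c$ for each simulated counter $c\in\{0,\ldots,N\}$. It maintains the invariant
\begin{equation}\label{e:inv}
U\leq N,\qquad L\geq L_N,\qquad a_c\leq N-c,\qquad g_c\leq H^c(s).
\end{equation}
The operations are implemented as follows, where primes denote new values:
\[\begin{array}{ll}
\text{reset $c$ to }0&a_c'=U,\ g_c'=s,\\
\text{increment $c$, when }c<N&a_c'<a_c,\ g_c'\leq H(g_c),\\
\text{test }c<N&a_c\geq1,\\
\text{test }c=N&g_c\geq L.
\end{array}\]
A counter is copied by copying its two arguments. By (\ref{e:threshold}) and (\ref{e:inv}), a test can be passed only if it is true. If equality is kept in (\ref{e:inv}), then every true test is passed.

Two counters are compared by incrementing copies of them in step until one reaches $N$. A counter is decremented by counting up to it from $0$. Writing numbers in base $N+1$, we can therefore simulate exactly any fixed counter machine whose counters stay $O(N)$.

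\emph{Stages.} Let $\mathcal M$ be a deterministic two-counter machine. The program starts in stage $1$ with $U=1$ and $L=L_1$. In stage $N$ it runs $\mathcal M$ from empty counters for $N$ steps, and it succeeds if $\mathcal M$ halts. Otherwise it prepares two new arguments. It chooses $U^*\leq G(U)$ and decreases $U^*$ strictly $G(N)-N-1$ times. It sets $L^*=s$ and then, $\nu(N+1)$ times, replaces $L^*$ by a number at least $F(L^*)$.

Now $U^*\leq N+1$ and $L^*\geq L_{N+1}$, and equality can be attained. The program enters stage $N+1$ with these values and with all counters reset. It is binary, and it succeeds if and only if $\mathcal M$ halts.

\emph{Termination.} Add two arguments $f$ and $u$, and add $f'=f$ and $u'<u$ to every rule with a body atom. Replace the final fact by a rule that restarts stage $1$ with $f'=f$ and $u'=f$. If $\mathcal M$ halts, there is a cycle of calls for large $f$. Suppose that it does not halt. A chain from any ground atom makes at most $u$ calls before its first restart. From then on the simulation is exact, so there is no second restart. The chain thus has length at most $u+1+f$.
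\end{proof}

\begin{corollary}
Let $\N_\Gamma$ express $y\geq\alpha x+\gamma$ for some rationals $\alpha>1$ and $\gamma$, as it does when $\Gamma$ contains $x\geq y+z$. Then termination is decidable over $\N_\Gamma$ if and only if $\N_\Gamma$ has no amplifier.
\end{corollary}

The extra hypothesis of Theorem~\ref{t:binary} cannot be dropped. Let $\W$ be the domain over $\N$ generated by order, constants and all \emph{weak scalings}
\[x\geq\beta y+\gamma\qquad(\beta,\gamma\text{ rational},\ 0<\beta<1).\]
It contains $y\leq2x$, so it has amplifiers, and Theorem~\ref{t:undec} applies to its non-binary programs.

\begin{theorem}\label{t:weak}
Success is decidable for binary programs over $\W$.
\end{theorem}
\begin{proof}
Adding a rule if necessary, assume that the query has no arguments. Consider a shortest successful derivation, and let $r_1,\ldots,r_n$ be its rules. We show that $n\leq(\log n)^{O(1)}$ when $n\geq4$. All implicit constants are computable from the program. So $n$ has a computable bound, and the theorem follows. The plan is to give the layers of the derivation few distinct labels, in such a way that the part between two layers with equal labels can be deleted.

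\emph{The constraint graph.} \emph{Layer} $i$ consists of the variables of $r_i$, quantified ones included. It has at most $d$ nodes, where $d$ depends only on the program. Every node has a constant lower bound in $\N$ and possibly a constant upper bound. Each remaining constraint has the form $u'\geq h(u)$ and gives an edge from $u$ to $u'$. For an \emph{order edge}, $h(z)$ is $z$ or $z+1$. For a \emph{scaling edge}, $h(z)=\lceil\beta z+\gamma\rceil$. Parameter passing gives order edges in both directions between consecutive layers.

A \emph{window} is a set of consecutive layers, and its length is their number. For a walk $\pi$, let $h_\pi:\mathbb Z\to\mathbb Z$ be the composition of its edge functions. Let its \emph{slope} $\beta_\pi$ be the product of its factors $\beta$. If $\pi$ stays in a window of length $w$, then
\begin{equation}\label{e:walk}
h_\pi(z)=\beta_\pi z+O(w).
\end{equation}
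Indeed, since the constraints are satisfiable, a walk of order edges in the window has fewer than $dw$ strict edges. The successive contributions are damped geometrically by the scaling edges.

Let $v$ be the least solution and $v_i$ its restriction to layer $i$. The value of a node is the maximum, over the walks $\pi$ ending there, of $h_\pi$ applied to the lower bound of the first node. By (\ref{e:walk}), all values are at most some $M=\Theta(n)$. For a slope $\beta$, put $\hat\beta=\beta$ if $\beta\geq1/M$, and $\hat\beta=0$ otherwise. There are $(\log n)^{O(1)}$ possible values of $\hat\beta$. For $0\leq z\leq M$ we may replace $\beta_\pi$ by $\hat\beta_\pi$ in (\ref{e:walk}).

\emph{Threads.} A \emph{forward crossing} of a window is a simple path of order edges inside it, from its first layer to its last. Backward crossings go the other way. Let $\kappa(I)\leq2d$ be the maximum number of node-disjoint forward crossings of $I$ plus the same number for backward crossings. Neither summand decreases when we pass to a subwindow.

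Let $E$ be a constant fixed below. Put $s_{2d+1}=2$ and $s_j=(s_{j+1}\lceil\log n\rceil)^E$ for $0\leq j\leq2d$. Then $s_0=(\log n)^{O(1)}$. We assume $n\geq s_0$ and derive a contradiction.

Start from a window of length $s_0$. While the current window, of length $s_j$, has a subwindow of length $s_{j+1}$ with larger $\kappa$, pass to that subwindow. We end with a number $s\geq2$ and a window $I$ of length $(s\lceil\log n\rceil)^E$ all of whose subwindows of length $s$ have the same $\kappa$ as $I$. Fix a largest family of disjoint forward crossings of $I$, and call them \emph{threads}. They have two properties.
\begin{itemize}
\item[(a)] Every forward crossing of a subwindow of length $s$ meets a thread.
\item[(b)] If $u$ and $u'$ are on the same thread and $u'$ is at least $s$ layers after $u$, then $v(u)\leq v(u')$.
\end{itemize}
If (a) failed, the subwindow would have an additional disjoint crossing. If (b) failed, $u'$ would precede $u$ on the thread. The part up to $u'$ and the part from $u$ on would then be disjoint and would both cross a subwindow of length $s$, again giving an additional crossing. Backward threads are chosen likewise and have the mirror properties.

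Choose a multiple $\rho=O(s\log n)$ of $s$, with $\rho\geq\log n$, such that every walk with at least $\rho/s$ scaling edges has slope below $1/M$. The \emph{left strip} of layer $i$ consists of layers $i-\rho,\ldots,i$. Its \emph{right strip} consists of layers $i,\ldots,i+\rho$. \emph{Mark} every $2\rho$-th layer whose strips lie in $I$.

For nodes $x,y$ of a marked layer $i$ we define two quantities.
\begin{itemize}
\item $f^i_{yx}(z)$ is the maximum of $h_\pi(z)$ over the walks from $y$ to $x$ in the left strip, or $-\infty$ if there is none.
\item $\ell_i(x)$ is the maximum of $h_\pi(z_u)$ over the walks in the left strip from any node $u$ to $x$. Here $z_u=v(u)$ if $u$ is in layer $i-\rho$ or on a thread, and $z_u$ is the lower bound of $u$ otherwise.
\end{itemize}
Define $g^i_{yx}$ and $\ell'_i$ symmetrically, using the right strip and the backward threads. As $v$ is a solution, $\ell_i(x)$, $\ell'_i(x)$, $f^i_{yx}(v_i(y))$ and $g^i_{yx}(v_i(y))$ are all at most $v_i(x)$.

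\emph{Deleting layers.} Let $i<j$ be marked layers with $r_i=r_j$, and let $\zeta=\min(v_i,v_j)$ pointwise. Suppose that
\begin{equation}\label{e:far}
\ell_i\leq\ell_j,\qquad\ell'_j\leq\ell'_i,
\end{equation}
and that for all $x,y$
\begin{equation}\label{e:near}
f^i_{yx}(\zeta(y))\leq\zeta(x),\qquad g^j_{yx}(\zeta(y))\leq\zeta(x).
\end{equation}
On the left strip of $i$, take the least assignment that satisfies its edges and lower bounds, is at least $v$ on layer $i-\rho$, and is at least $\zeta$ on layer $i$. This assignment is at most $v$. So it respects the upper bounds and equals $v$ on layer $i-\rho$. By (\ref{e:far}) we have $\ell_i\leq\zeta$, and with (\ref{e:near}) it follows that the assignment equals $\zeta$ on layer $i$.

Treat the right strip of $j$ in the same way, and keep $v$ outside the two strips. We obtain a solution for $r_1,\ldots,r_i,r_{j+1},\ldots,r_n$, contradicting minimality. It remains to find such $i$ and $j$.

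\emph{Labels ensuring (\ref{e:far}).} Consider a walk attaining $\ell_i(x)$. If it meets a thread at a node $u$, we may start it at $u$. Then $\ell_i(x)=\lfloor\hat\beta v(u)\rfloor+e$ for some $\hat\beta$ and an integer $e=O(\rho)$. We record the thread, $\hat\beta$ and $e$.

If the walk meets no thread, it starts from a constant or from layer $i-\rho$. In the latter case it traverses $\rho/s$ disjoint windows of length $s$, and by (a) it uses a scaling edge in each. In both cases $\ell_i(x)=O(\rho)$, and we record this value.

There are $\rho^{O(1)}$ possible records. By (b), equal records at marked layers $i<j$ give $\ell_i(x)\leq\ell_j(x)$. We treat $\ell'_i$ symmetrically.

\emph{Separating the slopes.} Each function $F$ among the $f^i_{yx}$ and $g^i_{yx}$ is nondecreasing. Unless it is $-\infty$, it satisfies $F(z)=\beta z+O(\rho)$ for $z\geq0$, where $\beta$ is the largest slope of its walks. A layer has at most $2d^2$ such slopes.

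Put $K_0=\rho$ and $K_{a+1}=K_a^{E'}$, for a constant $E'\geq2$ fixed below. For every marked layer there is $a\leq2d^2$ such that none of its slopes lies in $[1/K_{a+1},1/K_a)$. Choose the value of $a$ that suits the most marked layers, and put $K=K_a$ and $W=K_{a+1}$. Given $E'$, we fix $E$ so that $I$ has length at least $10K_{2d^2+1}$. Then some subwindow $I'$ of length $W$ contains $\Omega(W/\rho)$ marked layers all of whose slopes are below $1/W$ or at least $1/K$. We consider only these layers from now on.

\emph{Labels ensuring (\ref{e:near}).} Let $F^i$ be $f^i_{yx}$ or $g^i_{yx}$, let $\beta$ be its slope, and let $V_i=v_i(y)$. If $F^i=-\infty$, we record this value.

Suppose that $\beta<1/W$. As $v$ is least, $V_i$ is produced by a walk inside $I'$, starting from a constant or from a value in one of the two end layers of $I'$. By (\ref{e:walk}), $V_i=V^*+O(W)$, where $V^*$ ranges over a set of $\rho^{O(1)}$ numbers that does not depend on $i$. Hence $F^i(V_i)=\hat\beta V^*+O(\rho)$ takes only $\rho^{O(1)}$ values. We record $F^i(V_i)$.

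Suppose that $\beta\geq1/K$. Walks of slope at least $1/(2K)$ have $O(\log K)$ scaling edges. So there is an integer $Q=K^{O(1)}$ with $Q\geq2K$ that clears the denominators of the slopes of all such walks and of their initial parts. These walks satisfy $h_\pi(z+Q)=h_\pi(z)+\beta_\pi Q$. Moreover, every slope smaller than $\beta$ is at most $\beta-1/Q$.

By (\ref{e:walk}), there is thus $Z=O(\rho Q)$ such that only walks of slope $\beta$ attain $F^i(z)$ for $z\geq Z$. Consequently $F^i(z)-\lfloor\beta z\rfloor$ has period $Q$ for $z\geq Z$. If $V_i<Z$, we record $F^i(V_i)$. Otherwise we record the triple
\[\bigl(\beta,\ V_i\bmod Q,\ F^i(V_i)-\lfloor\beta V_i\rfloor\bigr).\]
There are $K^{O(1)}$ possible records.

Let layers $i$ and $j$ have the same rule and the same record, and recall that $\zeta(y)=\min(V_i,V_j)$. If the record is a value, then $F^i(V_i)=F^j(V_j)$. If it is a triple, periodicity gives $F^i(\zeta(y))=F^j(\zeta(y))$. In both cases, monotonicity shows that $F^i(\zeta(y))$ and $F^j(\zeta(y))$ are at most
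\[\min\bigl(F^i(V_i),F^j(V_j)\bigr)\leq\zeta(x).\]
This gives (\ref{e:near}).

\emph{Counting.} The label of a layer consists of its rule and all its records. There are $K^{O(1)}$ labels, with an exponent that does not depend on $E$ or $E'$. There are $\Omega(W/\rho)=\Omega(K^{E'-1})$ layers under consideration. For $E'$ large enough, two of them have the same label, as required.
\end{proof}

\begin{example}
Over order and constants, success of binary programs is decidable with $y\geq2x$, by Theorem~\ref{t:dec}, and with $y\leq3x$, by Theorem~\ref{t:weak}. It is undecidable with both, by Theorem~\ref{t:binary}.
\end{example}

Theorem~\ref{t:weak} also yields a termination result. Call a binary program over $\W$ a \emph{scaled size-change program} if, in each rule $p(\tilde x)\leftarrow c,q(\tilde y)$, the variables of $\tilde x,\tilde y$ are distinct and $c$ is a conjunction of constraints
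\[x_i\geq k,\qquad y_j\leq k,\qquad y_j\leq x_i-k,\qquad y_j\leq bx_i+\gamma,\]
with $k\in\N$ and rationals $b>1$ and $\gamma$.

\begin{corollary}\label{c:sct}
Termination of scaled size-change programs is decidable.
\end{corollary}
\begin{proof}
Allow $\infty$ as an argument. Every applicable rule then has a greatest body atom, and both applicability and this atom are monotone in the head. A finite sequence of rules can be followed from a ground atom if and only if it can be followed with greatest choices, since $\infty$ can be replaced by sufficiently large numbers.

By K\"onig's lemma, the program is non-terminating if and only if some ground atom starts an infinite sequence of greatest choices. By Dickson's lemma and monotonicity, this happens if and only if some chain from a ground atom, with $\infty$ allowed for unconstrained arguments, passes through an atom $B$ and later through an atom $B'\geq B$ with the same predicate and the same infinite positions.

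The infinite positions depend only on the rules used, so they can be kept in the predicate symbols. The existence of such a chain is then a success problem for a binary program over $\W$, which guesses the first atom and stores a copy of $B$.
\end{proof}

\section{Related Works}\label{s:related}

The decidability results that we know of concern particular domains. Size-change termination \cite{LJB} was extended to arbitrary order constraints \cite{CLS,BA11}, and then to gap-order constraints $x\geq y+k$ with $k\in\N$ \cite{BP}. For query evaluation, Revesz \cite{Revesz} treated gap-order constraints, and Toman and Chomicki \cite{TC} added periodicity constraints. Theorem~\ref{t:dec} ends by invoking \cite{Revesz} and the bounded termination theorem of Ben-Amram and Vainer \cite{BV}. What is new in it is the reduction of every stretchable domain to these results. Theorem~\ref{t:main} shows that, among ordered subdomains, this reduction accounts for every decidable case of left termination.

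Ben-Amram \cite{BA08} proved that size-change termination becomes undecidable with arbitrary difference constraints, which allow a variable to grow by an additive constant. The case of bounded $G(t)-t$ in Theorem~\ref{t:binary} is close to his result. The countdown and restart at the end of our proof adapt a device from that paper and from Mayr's work on lossy counter machines \cite{Mayr}. Corollary~\ref{c:sct} shows that growth by a multiplicative factor does not have the same effect. In Theorem~\ref{t:weak}, threads come from the size-change literature, and the separation of scales is in the spirit of Rackoff \cite{Rackoff}.

Classifying constraint languages by their endomorphisms is a standard method in constraint satisfaction; see \cite{BMM} for languages definable over $(\mathbb Z,<)$. The question there is the complexity of a single conjunction, which is always decidable in our setting. Limit Datalog \cite{Kaminski} obtains decidability by restricting the predicates of a program, whereas we allow all programs over a domain.

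Another line of work allows all linear constraints but only one binary rule; see the survey \cite{Survey}. For such loops, the existence of an infinite run has recently been shown decidable over $\mathbb R$ and $\mathbb Q$, and undecidable over $\mathbb Z$ \cite{SLC1,SLC2,SLC3}. Those results restrict the program and ours restrict the domain.

\section{Conclusion}

We have determined over which ordered subdomains of CLP($\N$) left termination and success are decidable. The only obstacle is an amplifier, and its presence can be decided. The same criterion governs termination under all selection rules for domains that express some $y\geq\alpha x+\gamma$ with $\alpha>1$. For binary programs, weak scalings form a further domain with decidable success. We do not know whether termination is decidable for all programs over $\W$, and we have not addressed the corresponding classification over $\mathbb Q$ or $\mathbb R$.

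\end{document}
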